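# Optimal Market-based Task Allocation with Subquadratically Many Bids via Randomized Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many bids a merchant needs to assign $n$ robots to $n$ tasks optimally when utilities are arbitrary real numbers. In a bid, one robot truthfully names its preferred task at posted prices and reports its exact utility for that task. Reading the whole utility matrix takes $n^2$ bids. We prove that a deterministic protocol must transmit at least $n(n-1)/2$ real numbers in the worst case, even if robots may send any semialgebraic function of their own utilities and all finite-valued messages are free. For integer utilities up to $W\ge n^2$, a deterministic merchant needs $\Omega(n\min\{n,\log W/\log n\})$ bids. Randomization removes this barrier. We give a pricing algorithm that always returns an optimal assignment and market-clearing prices, and uses $O(n^{3/2}\log^2 n)$ bids in expectation on every real matrix. The merchant performs a number of arithmetic operations polynomial in $n$.**

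## I. Introduction

Markets appeal to designers of robot teams because each robot can keep its utilities and simply respond to prices. That appeal depends on needing few responses. A market that collects $n^2$ of them asks as much of the robots as a central planner who requests the entire matrix.

Liu and Shell [15] sought a market that is distributed, exactly optimal, and independent of the magnitudes of the data. Their merchant escalates prices on groups of tasks, which avoids the price wars of the AUCTION algorithm [4] without resorting to $\epsilon$-scaling. The method is strongly polynomial. However, it allows $O(n^2)$ escalations, each polling up to $n$ robots. It therefore leaves a basic question unanswered: can an exact, data-independent market ask substantially less of its robots than full disclosure?

The answer depends on whether the merchant may randomize. Throughout, there are $n$ robots and $n$ tasks, and robots answer truthfully and exactly. We count the robots' answers, and not the prices announced to them.

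- **A deterministic market cannot.** With real utilities, it must collect $n(n-1)/2$ numbers in the worst case. This holds for all protocols with semialgebraic messages (Theorem 4.1). For bids, a quadratic bound already holds with integers of $O(n\log n)$ bits (Theorem 4.2).
- **A randomized market can.** An expected $O(n^{3/2}\log^2 n)$ bids suffice on every real matrix, and the output is always optimal (Theorem 5.1).

Thus every deterministic market with $o(n^2)$ bids must depend on the precision of the data, as scaling methods do. To our knowledge, no published method achieves a subquadratic number of bids independently of the utilities.

## II. Related Work

We consider the one-to-one problem called ST-SR-IA in the taxonomy of [11].

### A. Optimal Assignment and the Cost of Eliciting Utilities

The Hungarian method [14], the exact auction of Demange, Gale and Sotomayor [7], and the merchant of [15] all raise prices on over-demanded sets. Scaling algorithms such as [10] improve on their dependence on $n$, but require integer utilities and pay a factor $\log(nW)$.

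A bid is a *demand query* accompanied by a value. Nisan [19] solves the case of 0/1 utilities with $O(n^{3/2})$ demand queries. We know of no smaller published bound for that case; see [5, 18]. Our algorithm reaches the same exponent for all real utilities. Our lower bounds need large utilities, so they do not address Nisan's question about the 0/1 case.

Blikstad et al. [5] use cutting planes to obtain near-linear communication for polynomially bounded integers. Each of their steps searches the whole matrix for a violated constraint, whereas a bid consults one robot. Real-valued communication in markets is studied by Nisan and Segal [20]. Differential arguments for such lower bounds go back to Abelson [1].

### B. Techniques

Our first phase adapts Clarkson's reweighting [6], which Assadi [2] applied to approximate matching. We keep one persistent sample and use it to prepare an exact computation. The second phase counts changes of integer slopes, as Karp and Orlin [13] do for parametric shortest paths. We apply this count to the marginal values of Leonard [16]. We also use the sampling idea of Karger, Klein and Tarjan [12] and the logarithmic method of Bentley and Saxe [3].

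The main new device is a pair of artificial offers that stands in for an entire group of robots over an interval of time. It spares the merchant from polling that group whenever a price changes course.

## III. Preliminaries

Let $R$ and $T$ be the robots and tasks, each numbered $1,\dots,n$, with $n\ge2$. Robot $i$ knows its row of the real matrix $u=(u_{ij})$. We seek a permutation $\varphi$ maximizing $\sum_i u_{i\varphi(i)}$. Logarithms have base 2.

***Definition* 3.1:** In a *bid*, the merchant offers one robot $i$ a nonempty set of tasks at real prices $p_j$. The robot returns an offered task maximizing $u_{ij}-p_j$, breaking ties by lowest index, together with $u_{ij}$. Prices may differ from bid to bid.

Offering a single task reads one entry. The budget margin used in [15] can be computed from two bids.

***Definition* 3.2:** Let $a$ be a matrix over $\mathbb R\cup\{-\infty\}$ that has an assignment of finite value. Its *marginal values* are defined as follows:

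- $V(a)$ is the optimal assignment value;
- $r_i(a)$ is the largest value of a matching that covers exactly the robots other than $i$;
- $q_j(a)=\max_i\{r_i(a)+a_{ij}\}$ is the optimal value when task $j$ may be used twice.

Each is a maximum of sums of at most $n$ entries from distinct rows. Each is therefore nondecreasing in $a$. The following facts are classical [16]; we include a proof.

***Lemma* 3.1:** Let $V,r,q$ be the marginal values of $a$.

(a) Every pair $(i,j)$ of an optimal assignment satisfies $a_{ij}=q_j-r_i$.

(b) If $b_{ij}\le q_j-r_i$ for all pairs, then $V(b)\le V$, $r_i(b)\le r_i$ and $q_j(b)\le q_j$.

*Proof:* Let $M$ be optimal and $(i,j)\in M$. Superimpose $M\setminus\{(i,j)\}$ on a solution attaining $q_j$. In the resulting bipartite multigraph, robot $i$ has degree 1, every other robot has degree 2, and every task has degree at most 2. Its edges split into two matchings, one covering $R$ and the other covering $R\setminus\{i\}$. Hence $V-a_{ij}+q_j\le V+r_i$. The reverse inequality holds by the definition of $q_j$, proving (a).

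Put $\pi_i=V-r_i$ and $p_j=q_j-V$. For $(i,j)\in M$ we have $r_i\ge V-a_{ij}$, so $p_j\ge0$. Summing (a) over $M$ gives $\sum_i\pi_i+\sum_jp_j=V$.

Now suppose $b_{ij}\le\pi_i+p_j$ for all pairs. Every assignment then has $b$-value at most $V$. Every matching of $R\setminus\{i\}$ has $b$-value at most $V-\pi_i=r_i$. Finally, $q_j(b)\le\max_i\{r_i+b_{ij}\}\le q_j$. ∎

The algorithm uses bids through two routines. An *up-set* is one of $\varnothing$, $\mathbb R$, $(\theta,\infty)$ or $[\theta,\infty)$.

***Lemma* 3.2 (Listing):** Given a robot $i$ and up-sets $U_j$, let $X=\{j:u_{ij}\in U_j\}$. The merchant can find $X$ and its utilities with at most $|X|+2$ bids.

*Proof:* Read the entries with $U_j=\mathbb R$ directly. Offer the tasks with $U_j=[\theta_j,\infty)$ at prices $\theta_j$. While the returned margin is nonnegative, record that task and withdraw it. Do the same for the open half-lines, requiring a positive margin. Each of the two passes has at most one unsuccessful bid. ∎

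For the second routine, give each pair a *key* in $\mathbb R\cup\{\infty\}$ that is a known nonincreasing function of its utility. Order pairs by increasing key, breaking ties by index. For a set $S$ of pairs, take the first pair of each task occurring in $S$. Let $\mathrm{best}_s(S)$ consist of the first $s$ of these, or all of them if there are fewer.

***Lemma* 3.3 (Selection):** For $B\subseteq R$ with $|B|\le s$ and any $J\subseteq T$, the merchant can find $\mathrm{best}_s(B\times J)$ and its utilities with $O(s\log n)$ expected bids.

*Proof:* Sets of at most $s$ pairs with distinct tasks form a matroid, and $\mathrm{best}_s(S)$ is the greedy basis of $S$. A pair rejected from $S$ is rejected from every superset, so it may be discarded.

Say that $e\notin S$ *improves* $S$ if $e\in\mathrm{best}_s(S\cup\{e\})$. This happens exactly when both of the following hold:

- $e$ precedes the member of $\mathrm{best}_s(S)$ with the same task, if there is one;
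- $e$ precedes the last member of $\mathrm{best}_s(S)$, if that set has size $s$.

Given $\mathrm{best}_s(S)$, this is an up-set condition on $u_e$.

Shuffle $B\times J$ uniformly and read its first pair. Given $\mathrm{best}_s$ of the first $m$ pairs, list the improving pairs among the next $m$. This yields $\mathrm{best}_s$ of the first $2m$. By symmetry, each new pair improves the prefix with probability at most $s/(m+1)$. A doubling therefore costs at most $s+2|B|\le3s$ expected bids, and there are $O(\log n)$ doublings. ∎

## IV. Deterministic Markets

We first allow a much richer language than bids.

***Definition* 4.1:** At each step, a *deterministic protocol* either outputs an assignment or chooses a robot $i$ and a semialgebraic function $f$. The robot then announces $f(u_{i1},\dots,u_{in})$ to everyone. These choices may depend arbitrarily on earlier messages, and the number of steps is bounded in terms of $n$. A message is *discrete* if $f$ takes finitely many values, and *numeric* otherwise.

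Semialgebraic functions include everything computed by a bounded number of arithmetic operations, roots and comparisons. A bid is one discrete and one numeric message. The algorithm of [15], with any fixed rule for choosing merchants, is such a protocol.

***Theorem* 4.1:** A deterministic protocol that is optimal on all matrices in $(0,1)^{n\times n}$ sends at least $n(n-1)/2$ numeric messages on one of them.

*Proof:* An adversary keeps a nonempty open interval $I_j\subseteq(0,1)$ for each task and labels each pair *live* or *dead*. The *box* of robot $i$ is the product of the intervals of its live pairs. The adversary maintains two properties.

1. Each dead entry $u_{ij}$ is a continuous semialgebraic function on robot $i$'s box. Its values are positive and lie below every point of $I_j$.
2. Every choice of live entries from their intervals, completed by these functions, produces the messages sent so far.

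Initially all pairs are live and $I_j=(0,1)$. Shrinking an interval preserves both properties.

Suppose robot $i$ is asked for $f$. Substituting its dead entries gives a semialgebraic function $g$ on its box. Such a function is continuously differentiable on a dense open set [8]. Shrink the intervals so that $g$ is continuously differentiable on the box. If $g$ is now constant, announce its value. This is always the case for a discrete message.

Otherwise, choose a point $z$ of the box and a live pair $(i,j)$ with $\partial g/\partial z_j\ne0$ at $z$, and announce $g(z)$. Apply the implicit function theorem. After shrinking the other intervals around $z$, the equation $g=g(z)$ defines $u_{ij}$ as a continuous function of the other live entries. Its values lie in $(z_j-\varepsilon,z_j+\varepsilon)\subseteq I_j$, where $z_j+\varepsilon<\sup I_j$. The function is semialgebraic, since its graph is a level set of $g$ within a box.

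Declare $(i,j)$ dead, and substitute this function into robot $i$'s other dead entries. Replace $I_j$ by $(z_j+\varepsilon,\sup I_j)$. Both properties persist. Thus each numeric message kills at most one pair, and discrete messages kill none.

Let $\varphi$ be the output. Suppose that for some $i\ne i'$, both $(i,\varphi(i'))$ and $(i',\varphi(i))$ are live. Give all live entries in column $j$ a common value in $I_j$, and then raise these two entries slightly. By property 1, exchanging the tasks of $i$ and $i'$ strictly improves $\varphi$. By property 2, the protocol still outputs $\varphi$, a contradiction.

Each unordered pair of robots therefore accounts for a dead pair, and these dead pairs are distinct. ∎

For bids, the obstacle also appears at finite precision.

***Theorem* 4.2:** Let $b\ge1$ be an integer. A deterministic merchant that is optimal for all utilities in $\{0,\dots,n^{2b}\}$ needs at least
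$$\min\{nb/2,\ n(n-2)/8\}$$
bids in the worst case. Hence integer utilities up to $W\ge n^2$ require $\Omega(n\min\{n,\log W/\log n\})$ bids.

*Proof:* Put $D=n^2$, and suppose the merchant always stops within $Q<D$ bids. The adversary keeps a ceiling $c_j$ and a step $d_j$ for each task, initially $D^b$ and $D^{b-1}$.

On a bid to robot $i$, it lowers every $c_j$ by $d_j$. It then answers as though each undisclosed $u_{ij}$ equaled $c_j$. If the returned entry $(i,j)$ was undisclosed, it fixes that value, restores $c_j$ by adding $d_j$, and replaces $d_j$ by $\lfloor d_j/D\rfloor$.

Ceilings stay at least 1, and they never increase from the end of one bid to the end of the next. Lowering a losing entry does not change an answer. So every completion with undisclosed entries in $\{0,\dots,c_j\}$, for the final ceilings, is consistent with all answers.

Call a column *open* if it ends with fewer than $b$ disclosures. A disclosure in an open column occurs with a step $d\ge D$ and leaves the ceiling $d$ above the disclosed entry. Later bids lower that ceiling by at most $(D-1)d/D\le d-1$. Every disclosed entry in an open column is therefore strictly below the final ceiling.

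Consider two robots assigned to open columns. If both entries used by exchanging their tasks are undisclosed, set those entries to their ceilings and all other undisclosed entries to 0. The exchange is then strictly better, which is impossible. With $n'$ open columns, this forces $Q\ge\binom{n'}2$. If $Q\le nb/2$, then $n'\ge n/2$, and so $Q\ge n(n-2)/8$. ∎

## V. The Proposed Algorithm

***Theorem* 5.1:** For every real $n\times n$ utility matrix, Algorithm V.3 returns an optimal assignment, together with prices at which every robot receives a preferred task. It uses $O(n^{3/2}\log^2n)$ bids in expectation over its own random choices, and polynomially many arithmetic operations and comparisons in $n$.

### A. Algorithm Description

**The survey.** Let $H$ be a set of known pairs containing an assignment. Replace all other entries by $-\infty$, compute the marginal values, and put $y_{ij}=q_j-r_i$. Call a pair *underpriced* if $u_{ij}>y_{ij}$. No pair of $H$ is underpriced.

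The survey seeks a $y$ for which optimal solutions contain few underpriced pairs, although many other pairs may remain underpriced. Each pair receives a random *patience*, and is disclosed once it has been underpriced that many times.

**Algorithm V.1** SURVEY

1. Set $m:=\lceil2\log n\rceil+1$ and $N:=\lceil\sqrt n\log n\rceil$.
2. Independently for each pair $e$, draw $h_e\in\{1,\dots,m\}$ with $\Pr[h_e\le h]=2^{h-m}$.
3. Read the diagonal entries and let $H$ be the diagonal.
4. For $\rho=1,\dots,N$:
   - Set $H_\rho:=H$ and compute $y^\rho$ from it.
   - List the pairs $e\notin H$ that have been underpriced in at least $h_e$ rounds, and add them to $H$.
5. Return $(H_\rho,y^\rho)$ for a uniformly random $\rho$.

The condition in Step 4 is an up-set condition on $u_e$, so Lemma 3.2 applies.

**The clock.** Let $(H,y)$ be the survey's output. For a time $x\le0$, define the discounted utilities
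$$u_{ij}(x)=\max\{\min\{u_{ij},y_{ij}\},\ u_{ij}+x\}.\tag{1}$$
This is nondecreasing in $u_{ij}$, and convex in $x$ with slopes 0 and 1. It equals $u_{ij}$ at $x=0$. For a pair that is not underpriced, it equals $u_{ij}$ throughout. The merchant moves a clock $t$ up to 0, gradually withdrawing the discount.

***Definition* 5.1:** A *quote* for $(i,j)$ is an affine function $L$ with integer slope at most 1 and $L(0)\le u_{ij}$. The merchant keeps a growing *ledger* of quotes. Let $a_{ij}(x)$ be the largest value at $x$ of a quote for $(i,j)$, or $-\infty$ if there is none. Write $V(x),r_i(x),q_j(x)$ for the marginal values of $a(x)$.

These functions are convex and piecewise linear, with integer slopes. They can only increase when the ledger grows, and the merchant computes them without bids. Note that a quote may overstate the discounted utility before time 0.

***Definition* 5.2:** The market is *safe* at clock time $t$ if
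$$r_i(t)+u_{ij}(t)\le q_j(t)\qquad\text{for all }i,j.\tag{2}$$
The *current slope* of $r_i$ or $q_j$ is its right derivative at $t$ under the current ledger.

**Certificates.** The next routine certifies a block $B$ of at most $s$ robots up to a *horizon* $\tau$. A robot's certificate lasts until that horizon unless its own slope changes. Changes in the tasks' slopes do not affect it.

**Algorithm V.2** CERTIFY$(B,s)$, at clock time $t<0$

1. Let $\hat r_i,\hat q_j$ be the right tangents of $r_i,q_j$ at $t$; they stay fixed during this call. For $i\in B$, record the slope of $\hat r_i$ and put $F_{ij}(x):=\hat r_i(x)+u_{ij}(x)$.
2. Select $\mathrm{best}_s(B\times T)$ with keys
$$\kappa_{ij}=\inf\{x\in[t,0]:F_{ij}(x)>\hat q_j(x)\},\qquad\inf\varnothing=\infty.$$
Let $P$ be the selected pairs with finite keys, and $J$ their tasks.
3. If $|P|=s$, let $\tau$ be the largest key in $P$. Otherwise let $\tau:=0$.
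4. For each $(i,j)\in P$, add the two quotes $\min\{u_{ij},y_{ij}\}$ and $u_{ij}+x$.
5. If $\tau>t$, select on $B\times J$ with keys $-F_{ij}(\tau)$. For each $j\in J$, this gives $E_j=\max_{i\in B}F_{ij}(\tau)$ and a maximizer $i_j$. Whenever $E_j>\hat q_j(\tau)$, put
$$c_j=\left\lceil\frac{E_j-\hat q_j(t)}{\tau-t}\right\rceil,$$
$$A_j(x)=\hat q_j(t)+(c_j-1)(x-t),\qquad C_j(x)=E_j+c_j(x-\tau),$$
and add the quotes $A_j-\hat r_{i_j}$ and $C_j-\hat r_{i_j}$ for the pair $(i_j,j)$.

The main algorithm keeps at most one block at each level $\ell=0,1,\dots$, holding at most $2^\ell$ robots. A block that loses all its robots still occupies its level. A robot is *stale* if it has never been certified, or if the current slope of $r_i$ differs from its recorded slope.

**Algorithm V.3** MAIN

1. Run SURVEY to obtain $(H,y)$. Start the ledger with the constant quotes $u_e$ for $e\in H$.
2. With one bid per robot, find $t:=-\max_{i,j}(u_{ij}-y_{ij})$.
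3. While $t<0$, perform the first applicable action:
   - **Regroup.** If a robot is stale, remove it from its block, if any. Let $\ell$ be the lowest vacant level. Merge the robot and all blocks below $\ell$ into a block $B$ at level $\ell$, and call CERTIFY$(B,2^\ell)$.
   - **Renew.** If the block $B$ at some level $\ell$ has horizon $t$, call CERTIFY$(B,2^\ell)$.
   - **Advance.** Move $t$ to the earliest of time 0, the horizons, and the next breakpoints of the functions $r_i$.
4. Return an optimal assignment of $a(0)$ and the prices $p_j=q_j(0)-V(0)$.

### B. Analysis: Optimality and Number of Bids

For each of the $2n$ marginal values $f\in\{r_i,q_j\}$, fix in advance a solution $S_f$ attaining $f(u)$. Let $k_f$ count its pairs that are underpriced by the survey's output $y$. Put $K=\sum_fk_f$, so that $K\le2n^2$.

***Lemma* 5.1:** SURVEY uses $O(n^{3/2}\log^2n)$ expected bids, and $\mathbb E K=O(n^{3/2})$.

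*Proof:* A pair is underpriced in at most $h_e\le m$ rounds, because it then joins $H$. Each $S_f$ has at most $n$ pairs, and the returned round is uniform. Hence
$$\mathbb EK\le2n^2m/N=O(n^{3/2}).$$

Let $Z$ be the number of pairs added in Step 4. By Lemma 3.2, the survey uses at most $n+2nN+Z$ bids. The sets of underpriced pairs depend on the patiences, so we bound $Z$ by summing over all their possible sequences.

Each such set has the form $\{(i,j):u_{ij}>q_j-r_i\}$ for some $(r,q)\in\mathbb R^{2n}$. Raising all $q_j$ slightly preserves the set and moves the point off the $n^2$ hyperplanes $q_j-r_i=u_{ij}$. These hyperplanes cut $\mathbb R^{2n}$ into at most $\sum_{d\le2n}\binom{n^2}{d}\le(n^2+1)^{2n}$ cells [17]. There are therefore at most $(n^2+1)^{2nN}$ sequences.

Fix one sequence, and let $\nu_e$ be the number of its sets that contain $e$. If the run produces this sequence, then $h_e\ge\nu_e$ for every $e$. Moreover, the added pairs are exactly those with $h_e=\nu_e$. By independence,
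$$\mathbb E\big[2^Z\,\mathbf 1\{\text{this sequence occurs}\}\big]\le\prod_e\big(\Pr[h_e>\nu_e]+2\Pr[h_e=\nu_e]\big).$$

Each factor equals $1-\Pr[h_e<\nu_e]+\Pr[h_e=\nu_e]$. It is 1 when $\nu_e=0$ or $2\le\nu_e\le m$, and 0 when $\nu_e>m$. When $\nu_e=1$, it is $1+2^{1-m}\le1+n^{-2}$. So the product is less than 3.

Summing over sequences and applying Jensen's inequality gives
$$\mathbb EZ\le\log\mathbb E2^Z\le2nN\log(n^2+1)+2.\qquad∎$$

***Lemma* 5.2:** Suppose CERTIFY$(B,s)$ is called in a safe market. It uses $O(s\log n)$ expected bids, and the following hold.

(a) The added functions are quotes, and they leave all marginal values at time $t$ unchanged.

(b) Under the resulting ledger and every larger one, $F_{ij}(x)\le q_j(x)$ for all $i\in B$, $j\in T$ and $x\in[t,\tau]$.

(c) If $\tau<0$, then under those ledgers, at least $s$ tasks satisfy $q_j>\hat q_j$ throughout $(\tau,0]$.

*Proof:* Both kinds of key are nonincreasing in $u_{ij}$, so Lemma 3.3 gives the cost.

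We use two observations. First, convexity and growth of the ledger give $r_i\ge\hat r_i$ and $q_j\ge\hat q_j$, now and later. Second, $F_{ij}$ is convex with integer slopes, and safety gives $F_{ij}(t)\le\hat q_j(t)$. Thus $F_{ij}\le\hat q_j$ on $[t,\min\{\kappa_{ij},0\}]$. If $\kappa_{ij}$ is finite, then $\kappa_{ij}<0$ and $F_{ij}>\hat q_j$ on $(\kappa_{ij},0]$.

*(a)* The functions added in Step 4 are quotes. By safety, their values at $t$ are at most $q_j(t)-r_i(t)$.

For Step 5, write $F=F_{i_jj}$. We have $F(t)\le\hat q_j(t)$ and $F(\tau)=E_j$. The left derivative of $F$ at $\tau$ is therefore at least $(E_j-\hat q_j(t))/(\tau-t)$. Being an integer, it is at least $c_j$. It is also at most one more than the slope of $\hat r_{i_j}$. So both new functions have integer slope at most 1.

Convexity now gives $C_j(0)\le F(0)$. Also $A_j(0)\le C_j(0)$, because $A_j(\tau)<E_j$ and $A_j$ has the smaller slope. Both new functions thus have value at most $F(0)-\hat r_{i_j}(0)=u_{i_jj}$ at time 0, so they are quotes.

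Finally, $A_j(t)=q_j(t)$ and $C_j(t)\le q_j(t)$. Every old or new quote for a pair $(i,j)$ is therefore at most $q_j(t)-r_i(t)$ at time $t$. By Lemma 3.1(b), no marginal value at $t$ increases. By monotonicity, none decreases.

*(b)* If $\tau=t$, this is safety. Assume $\tau>t$.

If $j\notin J$, then $\kappa_{ij}\ge\tau$ for every $i\in B$, so $F_{ij}\le\hat q_j$ on $[t,\tau]$. If $j\in J$ and $E_j\le\hat q_j(\tau)$, the same inequality follows from convexity.

In the remaining case, fix $i\in B$ and $x\in(t,\tau)$. The right derivative of $F_{ij}$ at $x$ is an integer. If it is at most $c_j-1$, then
$$F_{ij}(x)\le F_{ij}(t)+(c_j-1)(x-t)\le A_j(x).$$
Otherwise it is at least $c_j$, and
$$F_{ij}(x)\le F_{ij}(\tau)-c_j(\tau-x)\le C_j(x).$$
Thus $F_{ij}\le\max\{A_j,C_j\}$, including at the endpoints by continuity. The two new quotes give
$$q_j\ge r_{i_j}+\max\{A_j,C_j\}-\hat r_{i_j}\ge\max\{A_j,C_j\},$$
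which proves (b).

*(c)* Here $|P|=s$. For each $(i,j)\in P$, Step 4 ensures $q_j\ge F_{ij}$. Since $\kappa_{ij}\le\tau$, we have $F_{ij}>\hat q_j$ on $(\tau,0]$. ∎

***Lemma* 5.3:** The market is safe throughout MAIN, and no current slope ever decreases. Suppose that $t<0$ and the current slope of $f\in\{r_i,q_j\}$ equals that of a right tangent $\hat f$ taken earlier. Then $f=\hat f$ from $t$ to the next breakpoint of $f$.

*Proof:* Initially $q_j-r_i=y_{ij}$. By Lemma 3.1(a), the initial clock time satisfies $t\le0$. Its choice and (1) give $u_{ij}(t)\le y_{ij}$, so the market is safe. We continue by induction over the actions.

A call to CERTIFY preserves the values at $t$, by Lemma 5.2(a), and hence preserves safety. It can only raise the functions to the right of $t$, so it cannot lower a current slope. An advance cannot lower one either, by convexity.

If the current slope of $f$ is unchanged since $\hat f$ was taken, it has been constant in between. Then $f$ followed $\hat f$ during every advance, and no call changed its value at the clock. This proves the last assertion.

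During an advance, no robot is stale, and no horizon or breakpoint of an $r_i$ is passed. Each $r_i$ therefore equals the tangent used in its latest certificate. Lemma 5.2(b) gives (2) at the new time. ∎

***Lemma* 5.4:** While $t<0$, the current slope of each $f\in\{r_i,q_j\}$ lies in $\{0,\dots,k_f\}$. Hence there are at most $K$ slope increases in total before time 0.

*Proof:* Slopes are integers, start at 0, and never decrease. By (1), the solution $S_f$ has value at least $f(u)+k_ft$ under $u(t)$. Safety and Lemma 3.1(b) therefore give
$$f(t)\ge f(u)+k_ft.$$
On the other hand, $a(0)\le u$ gives $f(0)\le f(u)$. By convexity, the right derivative of $f$ at $t$ is at most
$$\frac{f(0)-f(t)}{-t}\le k_f.\qquad∎$$

*Proof of Theorem 5.1:* **Number of bids.** Condition on the survey's output. A robot is stale initially, and becomes stale again only after its slope increases. There are thus at most $n+K$ regroupings. The levels behave as a binary counter. So a block is created at level $\ell$ at most $(n+K)/2^\ell$ times, and only $O(\log n)$ levels occur.

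Consider a renewal at level $\ell$. The clock equals the block's horizon $\tau<0$. By Lemmas 5.2(c) and 5.3, at least $2^\ell$ tasks have increased their slopes since the start of the previous call at that level. For a fixed level, these periods are disjoint. Lemma 5.4 therefore allows at most $K/2^\ell$ renewals at level $\ell$.

Every advance that stops before 0 is followed by a regrouping or a renewal, so the algorithm terminates. Its expected number of bids after the survey is
$$n+\sum_{\ell}\frac{n+2K}{2^\ell}\,O(2^\ell\log n)=O\big((n+K)\log^2n\big).$$
Lemma 5.1 now gives the claimed bound.

**Optimality.** At time 0 the market is safe and $u(0)=u$. By Lemma 3.1(b), $V(u)\le V(0)$. Since $a(0)\le u$, the returned assignment has utility at least $V(0)$, so it is optimal.

Put $\pi_i=V(0)-r_i(0)$. Safety says that $u_{ij}-p_j\le\pi_i$ for every pair. For assigned pairs, Lemma 3.1(a) and $a(0)\le u$ give equality. Every robot therefore receives a preferred task.

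**Computation.** The numbers of rounds, actions and quotes are polynomial in $n$. Marginal values and their one-sided derivatives come from the Hungarian method, applied to lexicographically ordered pairs of value and slope.

To the right of the clock, each $r_i$ has integer slopes between 0 and $n$. Intersecting tangents [9] thus finds its next breakpoint with $O(n)$ assignment computations. Each $c_j$ lies in $\{1,\dots,n+1\}$ and is found by comparisons. The endpoint of each up-set is an order statistic in SURVEY, and is determined by a constant number of linear inequalities in CERTIFY. ∎

### C. Analysis: Economic Interpretation

At termination, Lemma 3.1(b) and $a(0)\le u$ show that the ledger has the same marginal values as the true matrix. A robot $i$ assigned to task $j$ thus pays $r_i(u)-(V(u)-u_{ij})$. This is the loss that its presence imposes on the others, that is, its Vickrey payment [16].

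In [15], progress comes from rising prices. Here the prices $q_j-V$ may move in either direction, and progress comes from the rising slopes of the marginal values. Each slope is bounded by the number of underpriced pairs in an optimal solution. With $N$ rounds, the survey spends about $nN$ bids to make that number about $n/N$, and the clock phase then costs about $n^2/N$. Ignoring logarithms, the two costs balance at $N=\sqrt n$.

## VI. Algorithm Decentralization

A bid involves only the merchant and one robot. That robot scans its row once and keeps no state between bids. Averaged over the team, a robot answers $O(\sqrt n\log^2n)$ bids in expectation.

A privileged merchant is unnecessary when the robots share their random bits and have a reliable broadcast channel. Every offer is determined by those bits and the earlier answers. Each robot can then replay the merchant's computation to learn whose turn it is and what is offered. No prices need to be transmitted, and the traffic consists of $O(n^{3/2}\log^2n)$ expected messages, each holding a task index and one utility. Theorem 4.1 applies to this same broadcast setting, so no deterministic protocol with semialgebraic messages matches that count.

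## VII. Discussion and Future Work

(1) We determine the deterministic complexity for real utilities up to a constant factor: it lies between $n(n-1)/2$ and $n^2$ bids. We do not determine the randomized complexity, and have no evidence that the exponent $3/2$ is optimal.

(2) The guarantee concerns the total number of bids. It does not bound the load on the busiest robot, and the clock phase is largely sequential. The result is asymptotic, and we report no experiments. For small teams, reading the matrix will be cheaper.

(3) We assume truthful answers, exact arithmetic and reliable communication. Lost messages, and utilities that change during a run, require further work.

## VIII. Conclusions

For one-to-one allocation with real utilities, a market can be exact, data-independent and subquadratic in its bids if and only if it may randomize. Deterministic protocols with semialgebraic messages must transmit $n(n-1)/2$ numbers in the worst case. A randomized merchant obtains an optimal assignment and Vickrey prices from $O(n^{3/2}\log^2n)$ expected bids.

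## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2), 1980.

[2] S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In *Proc. SOSA*, 2024.

[3] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4), 1980.

[4] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

[5] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In *Proc. FOCS*, 2022.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[7] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *J. Political Economy*, 94(4), 1986.

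[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23(4), 1976.

[10] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Computing*, 18(5), 1989.

[11] B. P. Gerkey and M. J. Matarić. A formal analysis and taxonomy of task allocation in multi-robot systems. *IJRR*, 23(9), 2004.

[12] D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2), 1995.

[13] R. M. Karp and J. B. Orlin. Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Applied Mathematics*, 3(1), 1981.

[14] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2, 1955.

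[15] L. Liu and D. A. Shell. Optimal market-based multi-robot task allocation via strategic pricing. In *Robotics: Science and Systems*, 2013.

[16] H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *J. Political Economy*, 91(3), 1983.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] S. Mehra, S. Mukhopadhyay, and V. Shah. Bipartite matching with few rounds of demand queries. arXiv:2610.18777, 2026.

[19] N. Nisan. The demand query model for bipartite matching. In *Proc. SODA*, 2021.

[20] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Economic Theory*, 129(1), 2006.
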